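# Classifying rational piecewise linear Gomory–Johnson cuts by Chvátal rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *minimal Gomory–Johnson function* turns a tableau row of a pure integer program into a cutting plane. We ask how many rounds of Chvátal–Gomory cuts are needed, in the worst case, to derive that cut from a row with common denominator at most $N$. For each fixed rational piecewise linear minimal function, the answer is $\Theta(1)$, $\Theta(\log N)$ or $\Theta(N)$, and a simple test tells which. The rank is linear exactly when the function is continuous. If the function is extreme, the rank is bounded exactly when it has one slope. For rational piecewise linear minimal functions of several rows, we characterize the linear case, show that the rank is otherwise $O(\log N)$, and prove the same one-slope theorem.

*Keywords:* Integer programming; Cutting planes; Chvátal rank; Subadditive functions

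## 1. Introduction

There are two classical ways to produce strong cuts for a general integer program. One is to repeat integer rounding, which eventually gives every valid inequality [4,19]. The number of rounds required is the *Chvátal rank* of the inequality. The other, due to Gomory and Johnson [14], is to apply a subadditive function to the entries of a tableau row. The *strong fractional cuts* of Letchford and Lodi [17] arise in both ways. Those authors observed three things about them: they have rank at most two, they can be written with small integer coefficients, and their subadditive function is discontinuous.

The purpose of this paper is to determine which other Gomory–Johnson cuts can be reached in a bounded number of rounds, and how many rounds the rest require. We settle this for all single-row minimal functions that are piecewise linear with rational data. The worst-case rank is bounded, logarithmic or linear in the denominator of the row. The answer also connects the three observations above. Bounded rank is equivalent to being implied by cuts with bounded integer coefficients, and discontinuity is necessary for it but not sufficient.

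Section 2 recalls the known results that we need. Section 3 states and proves the classification, together with a theorem for several rows. Section 4 gives some consequences and examples.

We use the following notation. Fix $k\ge 1$ and $f\in\mathbb Q^k\setminus\mathbb Z^k$. A finite set $R\subset\mathbb R^k$ of *columns* defines the $k$ tableau rows

$$x+\sum_{r\in R} r\,s_r=f,\qquad x\in\mathbb Z^k,\quad s\in\mathbb Z_+^R. \tag{1}$$

Since $s$ determines $x$, we identify $(x,s)$ with $s$. A *solution* always means an integer solution of (1). We write

- $P=P(R)$ for the linear relaxation of (1), in which $s\ge0$ and $x$ is free;
- $e_r$ for the unit vector of column $r$;
- $\pi s$ for $\sum_{r\in R}\pi(r)s_r$.

An affine function $S(s)$ is *integral* if it can be written as $\sum_r c_rs_r+m\cdot x+c_0$ with integer coefficients. Such a function takes integer values at solutions.

## 2. Known results

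### 2.1. Gomory–Johnson cuts

A function $\pi:\mathbb R^k\to\mathbb R_+$ is *valid* if the cut $\pi s\ge1$ holds for all solutions of (1), for every $R$. It is *minimal* if no other valid function lies below it. It is *extreme* if it is not a proper convex combination of two distinct valid functions. Extreme functions are minimal.

**Proposition 1** (Gomory and Johnson [14]; see also [2]). *A function $\pi:\mathbb R^k\to\mathbb R_+$ is minimal if and only if it vanishes on $\mathbb Z^k$, is subadditive, and is symmetric, that is, $\pi(r)+\pi(f-r)=1$ for all $r$. Such a function is periodic modulo $\mathbb Z^k$.*

We call a periodic function *rational piecewise linear* if $[0,1)^k$ can be partitioned into finitely many relatively open rational polytopes, called *cells*, on each of which it is affine with rational coefficients. Cells may have any dimension, so no continuity is assumed. The function has *one slope* if, for some vector $\sigma$, the difference $\pi(r)-\sigma\cdot r$ is constant on each cell.

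The Gomory mixed-integer function [13] is continuous and has two slopes. The following function is discontinuous and has one.

**Proposition 2** (Letchford and Lodi [17]). *Let $k=1$ and $1/2\le f<1$. The periodic function equal to $r/f$ on $[0,f]$ and to $(r-1/2)/f$ on $(f,1)$ is valid, and its cuts have Chvátal rank at most two.*

Dash and Günlük [8] related these cuts to their two-step mixed-integer rounding (MIR) inequalities. Dey et al. [11] showed that discontinuous functions can be extreme. Many further examples are collected in [16].

### 2.2. Chvátal rank

Let $R$ be rational and let $Q\subseteq P$ be a rational polyhedron. If $S$ is integral and $S>-1$ on $Q$, then $S\ge0$ is a *CG cut* for $Q$. Adding all such cuts gives the closure $Q^{(1)}$, and $Q^{(t)}$ denotes the $t$-th iterate, with $Q^{(0)}=Q$. The *rank* of a valid inequality is the least $t$ for which it holds on $P^{(t)}$.

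**Proposition 3** (Schrijver [19]). *The closure of a rational polyhedron $Q$ is defined by finitely many CG cuts. Moreover, $F^{(1)}=F\cap Q^{(1)}$ for every face $F$ of $Q$.*

**Proposition 4** (Cook, Coullard and Turán [7]). *For each $n$ there is an integer $\varphi(n)$ such that $Q^{(\varphi(n))}=\emptyset$ for every rational polyhedron $Q\subseteq\mathbb R^n$ without integer points.*

We also use two standard facts. The first follows from Proposition 3 and Farkas' lemma, and the second from the definition of the closure.

- **(A)** Suppose that (1) has a solution and $t\ge1$. Every affine function that is non-negative on $P^{(t)}$ is a non-negative combination of integral functions that exceed $-1$ on $P^{(t-1)}$.
- **(B)** An affine map with integer coefficients that sends $Q_1$ into $Q_2$ also sends $Q_1^{(t)}$ into $Q_2^{(t)}$.

By (B), the rank of a cut from a periodic function is unchanged when columns are reduced modulo $\mathbb Z^k$ or equal columns are merged.

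Chvátal [4] showed that rank can grow linearly with the coefficients already in the plane. Conforti et al. [6] characterized the integer hulls that have relaxations of unbounded rank. In $[0,1]^n$ the largest rank is $\Theta(n^2)$, by results of Rothvoß and Sanità [18] and Del Pia [9].

Two lines of work are closest to ours. Benchetrit et al. [3] related bounded rank in the cube to bounded facet coefficients. Their lower bound is of order $\log\Delta/\log n$ for coefficients of size $\Delta$, which is only a constant when $n$ is comparable to $\Delta$, as it may be here. Dey and Louveaux [10] and Basu, Cornuéjols and Margot [1] characterized finite *split* rank for intersection cuts with continuous non-basic variables. We know of no earlier classification of Gomory–Johnson functions by Chvátal rank.

## 3. The classification

Throughout this section, unless stated otherwise, $\pi$ is a rational piecewise linear minimal function. Let $\rho_\pi(N)$ be the largest rank of $\pi s\ge1$ over all sets $R$ whose entries have a common denominator at most $N$. The number of variables is unrestricted. Constants in asymptotic notation depend only on $\pi$ and $f$.

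Two definitions are needed. The first concerns the origin. Let $C$ be the set of $d\in\mathbb Q^k$ such that $\pi(\tau d)\to0$ as $\tau\downarrow0$. For $d\in C$ there is a rational number $\pi_0(d)$ with $\pi(\tau d)=\tau\pi_0(d)$ for all small $\tau\ge0$. By subadditivity, $C$ is closed under addition and $\pi_0$ is subadditive on $C$. We say that $\pi$ has a *kink* if

$$\pi_0(d_1+d_2)<\pi_0(d_1)+\pi_0(d_2)\quad\text{for some }d_1,d_2\in C.$$

The second definition is for $k=1$. For $a\in\mathbb Q$ and $\epsilon\in\{+1,-1\}$, let $\pi(a^\epsilon)=\lim_{h\downarrow0}\pi(a+\epsilon h)$, and let $\alpha$ be the slope of $\pi$ on that side of $a$. Let $J$ be a non-empty open interval on which $\pi$ is affine, with slope $\beta$. We call $(a,\epsilon,J)$ an *additive edge* if

$$\pi(a^\epsilon)+\pi(v)=\pi(a+v)\qquad\text{for all }v\in J. \tag{2}$$

Such limiting additivities are familiar from extremality proofs [2,11]. The *bracket* of the edge is the closed interval with endpoints $\alpha$ and $\beta$. There are only finitely many brackets.

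**Theorem 1.** *Let $k=1$ and let $\pi$ be a rational piecewise linear minimal function. Exactly one of the following holds.*

1. *$\pi$ is continuous, and $\rho_\pi(N)=\Theta(N)$.*
2. *$\pi$ is discontinuous and has two disjoint brackets, and $\rho_\pi(N)=\Theta(\log N)$.*
3. *No two brackets of $\pi$ are disjoint, and $\rho_\pi$ is bounded.*

**Theorem 2.** *Let $k\ge1$ and let $\pi$ be a rational piecewise linear minimal function. If $\pi$ has a kink, then $\rho_\pi(N)=\Theta(N)$. Otherwise $\rho_\pi(N)=O(\log N)$. If $\pi$ is extreme, then $\rho_\pi$ is bounded if and only if $\pi$ has one slope.*

### 3.1. Upper bounds

Pushing an inequality forward one face at a time is a standard technique [5,12]. In the next lemma the cost of each push does not depend on the number of variables.

**Lemma 1.** *Let $\pi$ be any valid function that is affine on each of $m$ convex sets partitioning $[0,1)^k$, and put $T=\varphi(k+m)+1$. Let $R\subset[0,1)^k$ be rational. Let $S$ be integral, with $S\ge\lambda(\pi s-1)$ on $P$ for some $\lambda>0$. If $S\ge-b$ on $P^{(t)}$, where $b\in\mathbb Z_+$, then $S\ge0$ on $P^{(t+bT)}$.*

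**Proof.** Suppose that $b\ge1$, and let $F$ be the face of $P^{(t)}$ on which $S=-b$. On $F$ we have $\pi s<1$. Let $n_i$ be the sum of the $s_r$ with $r$ in the $i$-th convex set, and consider the map $s\mapsto(x,n_1,\dots,n_m)$.

We claim that the image of $F$ contains no integer point. Suppose that $s\in F$ has an integer image. For $n_i>0$, let $\bar r_i$ be the average of the columns in the $i$-th set, weighted by $s$. Then $\bar r_i$ lies in that set, and

$$x+\sum_i n_i\bar r_i=f,\qquad \sum_i n_i\pi(\bar r_i)=\pi s<1.$$

This contradicts validity.

By Proposition 4 and (B), $F^{(T-1)}=\emptyset$. By Proposition 3, $S>-b$ on $P^{(t+T-1)}$. Hence $S\ge-b+1$ on $P^{(t+T)}$, and induction on $b$ completes the proof. □

In particular, if $\lambda$ is a positive integer and $\lambda(\pi s-1)$ is integral, then the cut has rank at most $\lambda T$. We will combine this with the following identity, which holds for every vector $\sigma$:

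$$\pi s-1=\sum_{r}\bigl(\pi(r)-\sigma\cdot r\bigr)s_r+\sigma\cdot(f-x)-1. \tag{3}$$

Part (c) below uses the scaling idea of Eisenbrand and Schulz [12].

**Lemma 2.** *(a) $\rho_\pi(N)=O(N)$. (b) If $\pi$ has one slope, then $\rho_\pi$ is bounded. (c) If $\pi$ has no kink, then $\rho_\pi(N)=O(\log N)$.*

**Proof.** Let $R\subset[0,1)^k$ have common denominator $N$. Let $q_0$ be a common denominator of the coefficients of the affine pieces of $\pi$. Then $q_0N(\pi s-1)$ is integral, which proves (a). If $\pi$ has one slope, then (3) shows that $\lambda(\pi s-1)$ is integral for some $\lambda$ independent of $R$. This proves (b).

Now suppose that there is no kink. Then $\pi_0$ is additive and positively homogeneous on $C$, so it extends to a linear function: $\pi_0(d)=\sigma\cdot d$ for some $\sigma\in\mathbb Q^k$.

Call a cell *cheap* if the infimum of $\pi$ on it is zero. The affine piece of a cheap cell vanishes at some vertex $a$ of its closure. Let $r$ be a rational point of the cell and put $d=r-a$. Then $\pi(a+\tau d)=\tau\pi(r)$ for $0<\tau\le1$. If $n$ is a positive integer with $na\in\mathbb Z^k$, subadditivity gives, for small $\tau>0$,

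$$\pi(n\tau d)\le n\tau\pi(r),\qquad 2\tau\pi(r)\le\tau\pi(r)+\pi(\tau d).$$

Hence $d\in C$ and $\pi_0(d)=\pi(r)$. Thus $\pi(r)-\sigma\cdot r=-\sigma\cdot a$ at all rational points of the cell.

Choose a positive integer $H$ such that $\pi\ge1/H$ on all cells that are not cheap. Choose a positive integer $\lambda_0$ that clears the denominators of $\sigma$, of $\sigma\cdot f$, and of the finitely many numbers $\sigma\cdot a$. For $M=2^i\lambda_0$, the function

$$S_M=\sum_r\bigl\lceil M(\pi(r)-\sigma\cdot r)\bigr\rceil s_r+M\sigma\cdot(f-x)-M$$

is integral. Rounding does not affect columns in cheap cells, so on $P$ we have

$$M(\pi s-1)\le S_M\le M(\pi s-1)+H\,\pi s.$$

Therefore $S_M\ge0$ implies $\pi s\ge1-H/M$, which implies $S_{2M}\ge-2H$. Since $S_{\lambda_0}\ge-\lambda_0$ on $P$, repeated use of Lemma 1 gives

$$\pi s\ge1-\frac{H}{2^i\lambda_0}\quad\text{on }P^{((\lambda_0+2Hi)T)}. \tag{4}$$

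Once $2^i\lambda_0>Hq_0N$, the integral function $q_0N(\pi s-1)$ exceeds $-1$ on this closure. One more round gives the cut. □

### 3.2. Lower bounds

The linear lower bound comes from finding Chvátal's planar example [4] inside $P$.

**Lemma 3.** *If $\pi$ has a kink, then $\rho_\pi(N)=\Omega(N)$.*

**Proof.** Let $d_1,d_2$ exhibit the kink and put $d_3=d_1+d_2$. After scaling, we may assume that $\pi(\tau d_i)=\tau\pi_0(d_i)$ for $0\le\tau\le1$ and $i=1,2,3$. For a positive integer $M$, take the five columns

$$d_1/M,\quad d_2/M,\quad d_3/M,\quad f-d_1,\quad f-d_2.$$

They have a common denominator $O(M)$. The points $y^1=(M,0,0,1,0)$ and $y^2=(0,M,0,0,1)$ are solutions, and $\pi y^1=\pi y^2=1$ by symmetry. The direction $w=(-1,-1,1,0,0)$ leaves $x$ unchanged and has $\pi w<0$. Hence the points

$$z^h=\tfrac12(y^1+y^2+hw),\qquad h=0,\dots,M,$$

lie in $P$, and they violate the cut when $h\ge1$.

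Suppose that $z^h\in P^{(t)}$ with $h\ge1$. Then $z^{h-1}\in P^{(t)}$ by convexity. Let $S\ge0$ be a CG cut for $P^{(t)}$. We have $S(z^0)\ge0$, and $S(z^h)\ge-1/2$ because $2S(z^h)$ is an integer. Also, $S(w)-S(0)$ is an integer. If it is non-negative, then $S(z^{h-1})\ge S(z^0)\ge0$. Otherwise $S(z^{h-1})\ge S(z^h)+1/2\ge0$.

Thus $z^{h-1}\in P^{(t+1)}$. It follows that $z^{M-t}\in P^{(t)}$ for $t\le M$, so the rank is at least $M$. □

Rothvoß and Sanità [18] obtained rank bounds from normals that cannot be approximated well by short integer vectors. The next proof has the same motivation. Here the obstruction is a congruence at each binary scale, and we show that one round can overcome only a bounded number of scales.

**Lemma 4.** *If $k=1$ and $\pi$ has two disjoint brackets, then $\rho_\pi(N)=\Omega(\log N)$.*

**Proof.** Write $S_\pi=\pi s-1$.

*Step 1: one edge.* Let $(a,\epsilon,J)$ be an additive edge with slopes $\alpha,\beta$. Choose a rational $v_0\in J$ and a rational $\ell>0$ such that $[v_0-2\ell,v_0+2\ell]\subset J$ and $\pi(a+\epsilon h)$ is affine for $0<h\le2\ell$. The point

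$$y(h,v)=e_{a+\epsilon h}+e_v+e_{f-a-\epsilon h-v}$$

is a solution with $x=0$. If $0<h\le2\ell$ and both $v$ and $v+\epsilon h$ lie in $J$, then symmetry and (2) give

$$S_\pi(y(h,v))=hw,\qquad\text{where } w=\epsilon(\alpha-\beta).$$

Validity forces $w\ge0$, so $w$ is the length of the bracket. Thus $\beta$ is the lower end of the bracket if $\epsilon=+1$, and the upper end if $\epsilon=-1$.

Fix $n\ge1$ and put $h_0=\ell2^{-n}$. For $1\le j\le n$, put $M=2^j$ and $v_i=v_0+\epsilon i\ell/M$. For an affine function $S$, define

$$A(S)=\sum_{i=1}^M S\bigl(y(h_0,v_i)\bigr),\qquad B(S)=\sum_{i=1}^M S\bigl(y(h_0+\ell/M,v_{i-1})\bigr).$$

Then

$$A(S_\pi)=2^{j-n}\ell w,\qquad B(S_\pi)=(1+2^{j-n})\ell w. \tag{5}$$

Suppose that $S$ is integral, with integer coefficients $c_r$. In $A(S)-B(S)$, the third columns of the solutions cancel, the second columns telescope, and each first column occurs $M$ times. If $v^-<v^+$ denote the two points $v_0$ and $v_0+\epsilon\ell$, we obtain

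$$\epsilon\bigl(A(S)-B(S)\bigr)\equiv c_{v^+}-c_{v^-}\pmod{2^j}. \tag{6}$$

*Step 2: two edges.* Apply Step 1, with the same $\ell$, to two edges labelled 1 and 2, where bracket 1 lies above bracket 2 at distance $\gamma>0$. Let $R$ consist of all columns used for $j=1,\dots,n$. They have a common denominator $O(2^n)$. Put

$$d=e_{v_1^+}-e_{v_1^-}-e_{v_2^+}+e_{v_2^-},\qquad D(S)=S(d)-S(0).$$

The direction $d$ leaves $x$ unchanged, so $D(S)=\sum_r c_rd_r$ is an integer when $S$ is integral.

At scale $j$, write

$$\epsilon_1(A_1-B_1)-\epsilon_2(A_2-B_2)=X_j-Y_j,$$

where $X_j$ is the sum of the two terms with a plus sign and $Y_j$ is the sum of the other two. Each of $X_j(S)$ and $Y_j(S)$ is a sum of values of $S$ at $2^{j+1}$ solutions. By (6), every integral $S$ satisfies

$$X_j(S)-Y_j(S)\equiv D(S)\pmod{2^j}. \tag{7}$$

We have $D(S_\pi)=\ell(\beta_1-\beta_2)>0$. The sum $X_j$ contains $B_1$ exactly when $\epsilon_1=-1$, and it contains $B_2$ exactly when $\epsilon_2=+1$. With $W=w_1+w_2$, equation (5) and the positions of $\beta_1,\beta_2$ in their brackets therefore give

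$$D(S_\pi)-X_j(S_\pi)=\ell\gamma-2^{j-n}\ell W,\qquad Y_j(S_\pi)\le2\ell W.$$

Choose an integer $L\ge\max\{1,4W/\gamma\}$, and define

$$Z_j=X_j+Y_j/L,\qquad \Phi_p=Z_1+\dots+Z_p\quad(0\le p\le n).$$

Summing over $j$ gives

$$nD(S_\pi)-\Phi_n(S_\pi)\ge n\ell\gamma/2-2\ell W. \tag{8}$$

*Step 3: integral functions.* Let $S$ be integral and non-negative at all solutions, with $D=D(S)\ge1$. By (7), either $X_j(S)-Y_j(S)\ge D$ or $X_j(S)-Y_j(S)\le D-2^j$. Both $X_j(S)$ and $Y_j(S)$ are non-negative, so

$$Z_j(S)\ge D\qquad\text{whenever }2^j\ge(L+1)D. \tag{9}$$

Fix an integer $b$ with $2^b\ge2(L+1)$. Then (9) applies to every $j\ge\lfloor\log_2D\rfloor+b$.

*Step 4: induction on the rank.* Put $c=b+8$. We claim that every affine function $S$ that is non-negative on $P^{(t)}$ satisfies

$$\Phi_p(S)\ge\max\{0,\,p-c(t+1)\}\,D(S)\qquad(0\le p\le n). \tag{10}$$

Both sides are linear in $S$. For $t=0$, it therefore suffices to treat $S=1$ and $S=s_r$. For $t\ge1$, by (A), it suffices to treat integral functions that exceed $-1$ on $P^{(t-1)}$. All these functions are non-negative at solutions, so every $Z_j(S)$ is non-negative. We may thus assume that $D=D(S)\ge1$. Put $m=\lfloor\log_2D\rfloor$.

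If $t=0$, then $D\le2$, and (9) gives $\Phi_p(S)\ge(p-b)D$.

If $t\ge1$, put $p'=\min\{p,m\}$. Since $Z_j(1)\le4\cdot2^j$, we have $\Phi_{p'}(1)\le8D$. The induction hypothesis, applied to $S+1$, gives

$$\Phi_{p'}(S)\ge(p'-ct-8)D.$$

By (9), all but at most $b$ of the indices $j$ with $p'<j\le p$ have $Z_j(S)\ge D$. Hence $\Phi_p(S)\ge(p-ct-8-b)D$, which proves (10).

Finally, let $t$ be the rank of $\pi s\ge1$. Comparing (8) with (10) for $S=S_\pi$ and $p=n$ yields

$$c(t+1)(\beta_1-\beta_2)\ge n\gamma/2-2W.$$

Thus $t=\Omega(n)$. □

### 3.3. Decomposition into one-slope functions

When the brackets have a common point, we will write $\pi$ as an average of minimal one-slope functions with a common denominator. Ordinary randomized rounding can destroy subadditivity where it is nearly tight. Property (c) below prevents this.

**Lemma 5.** *Let $K=-K$ be a finite set of rationals containing $0$, and let $\eta>0$. There are a positive integer $\lambda$ and functions $G_\kappa=G_\kappa^\xi:[0,1]\to\lambda^{-1}\mathbb Z$, for $\kappa\in K$ and $\xi\in(0,1)$, such that:*

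*(a) $G_{-\kappa}=-G_\kappa$, $G_\kappa(0)=0$, $G_\kappa(u)+G_\kappa(1-u)=\kappa$, and $G_\kappa$ is non-decreasing for $\kappa\ge0$;*

*(b) $|G_\kappa(u)-\kappa u|\le\eta$ and $\int_0^1G_\kappa^\xi(u)\,d\xi=\kappa u$;*

*(c) $G_\kappa(u+v)\le G_{\kappa'}(u)+G_{\kappa''}(v)$ whenever $\kappa<\min\{\kappa',\kappa''\}$, $u,v\ge0$ and $u+v\le1/2$.*

**Proof.** Set $G_0=0$, which settles the case $K=\{0\}$. Let $\kappa_1<\dots<\kappa_p$ be the positive elements of $K$. Choose $\mu>1$ with $\kappa_{i+1}>\mu\kappa_i$. Choose integers $m_1\ge\dots\ge m_p\ge1$ with $(\mu-1)m_i\ge2m_{i+1}$. For a large integer $n$, put

$$n_i=2^in,\qquad I_i=\sum_{l=1}^{n_i}\frac1{\max\{l,m_i\}},\qquad \theta_i=\frac{\kappa_i}{I_i}.$$

Since $I_i=\ln n+O(1)$, we can fix $n$ so that $\theta_{i+1}\ge\mu\theta_i$ for all $i<p$.

For $z\ge0$, let $g_i(z)$ be the number of $l\in\{1,\dots,n_i\}$ with $z\ge\max\{l,m_i\}$. Thus $g_i(z)=0$ for $z<m_i$, and $g_i(z)=\min\{\lfloor z\rfloor,n_i\}$ otherwise. For $y,z\ge0$ we have

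$$g_i(y)+g_i(z)\le g_{i+1}(y+z),\qquad g_i(y+z)\le g_{i+1}(\mu y)+g_{i+1}(\mu z). \tag{11}$$

Both inequalities are trivial if $y+z<m_i$, so suppose otherwise. The first holds because $m_{i+1}\le m_i$ and $n_{i+1}=2n_i$. The second is clear if either term on its right equals $n_{i+1}$. If neither does, their sum is at least $\mu(y+z)-2m_{i+1}\ge y+z$.

Choose $\lambda\ge n_p/\eta$ so that all the numbers $w_{il}=\lambda\theta_i/\max\{l,m_i\}$ are even integers. Note that $\sum_lw_{il}=\lambda\kappa_i$. For $0\le u\le1/2$, define

$$G_{\kappa_i}(u)=\frac1\lambda\sum_{l=1}^{n_i}\lfloor w_{il}u+\xi\rfloor=\frac1\lambda\sum_{j\ge1}g_i\!\left(\frac{\lambda\theta_iu}{j-\xi}\right). \tag{12}$$

The two sums agree because each counts the pairs $(l,j)$ with $1\le j\le w_{il}u+\xi$. The first expression gives $G_{\kappa_i}(1/2)=\kappa_i/2$. We can therefore extend the definition to $u>1/2$ and to negative $\kappa$ by the identities in (a). Properties (a) and (b) then follow from the first expression, since $\int_0^1\lfloor y+\xi\rfloor\,d\xi=y$.

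Now apply (11) term by term to the second expression, using $\theta_{i+1}\ge\mu\theta_i$ and the monotonicity of $g_{i+1}$. For $u+v\le1/2$ this gives

$$G_{\kappa_i}(u)+G_{\kappa_i}(v)\le G_{\kappa_{i+1}}(u+v),\qquad G_{\kappa_i}(u+v)\le G_{\kappa_{i+1}}(u)+G_{\kappa_{i+1}}(v). \tag{13}$$

Taking $v=0$ shows that $G_\kappa(u)$ is non-decreasing in $\kappa\in K$ for $u\le1/2$. It therefore suffices to prove (c) when $\kappa'=\kappa''$ is the successor of $\kappa$ in $K$. If $\kappa'<0$, this is the first inequality in (13). If $\kappa>0$, it is the second. If $\kappa=0$ or $\kappa'=0$, it follows from the signs of the two sides. □

**Lemma 6.** *If $k=1$ and no two brackets of $\pi$ are disjoint, then $\rho_\pi$ is bounded.*

**Proof.** Finitely many pairwise intersecting closed intervals with rational endpoints have a common rational point. Let $\sigma$ be such a point, or any rational number if there are no brackets.

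Choose a positive integer $q$ such that $qf\in\mathbb Z$ and $\pi$ is affine on each grid interval $(i/q,(i+1)/q)$. To an interval of slope $\beta$ assign the number $\kappa=(\beta-\sigma)/q$. Let $K$ consist of these numbers, their negatives and $0$. Apply Lemma 5, with $\eta$ to be fixed below. Define $\pi^\xi=\pi$ on $q^{-1}\mathbb Z$, and

$$\pi^\xi(r)=\pi(r)+G^\xi_\kappa(u)-\kappa u\qquad\text{for }r=(i+u)/q,\quad 0<u<1,$$

where $\kappa$ belongs to the interval containing $r$. By (b), $\pi=\int_0^1\pi^\xi\,d\xi$.

We show that each $\pi^\xi$ is minimal. It is periodic and vanishes on $\mathbb Z$. It is symmetric by (a), because $\pi$ has the same slope at $r$ and at $f-r$. A bounded subadditive function is non-negative, so only subadditivity remains. By symmetry, this amounts to

$$\pi^\xi(r_1)+\pi^\xi(r_2)+\pi^\xi(r_3)\ge1\qquad\text{whenever }r_1+r_2+r_3=f. \tag{14}$$

Write $r_j=(i_j+u_j)/q$ with $i_j\in\mathbb Z$ and $0\le u_j<1$, and let $I=\{j:u_j>0\}$. If $I=\emptyset$, then (14) is inherited from $\pi$. Otherwise $\sum u_j$ is 1 or 2. For $j\in I$, let $\kappa_j$ now denote the number assigned to the interval of $r_j$. If $\sum u_j=2$, replace each pair $(u_j,\kappa_j)$ by $(1-u_j,-\kappa_j)$. By (a), this leaves $G_{\kappa_j}(u_j)-\kappa_ju_j$ unchanged.

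In either case we now have $\sum_{j\in I}u_j=1$. As $(u_j)_{j\in I}$ ranges over this open simplex, with the $i_j$ fixed, there is a constant $\Delta$ such that

$$\sum_{j=1}^3\pi(r_j)-1=\Delta+\sum_{j\in I}\kappa_ju_j=\sum_{j\in I}\delta_ju_j,\qquad\text{where }\delta_j=\Delta+\kappa_j. \tag{15}$$

The $\delta_j$ are the limits of the left side at the vertices of the simplex. They are non-negative because $\pi$ is valid, and by periodicity only finitely many values occur. Let $\delta>0$ be a lower bound on all the positive ones, and take $\eta=\delta/6$.

If (15) is at least $\delta/2$, then (14) follows from (b). Otherwise the $u_j$ with $\delta_j>0$ sum to less than $1/2$. Some $\delta_j$ is then zero, say $\delta_1=0$ with $1\in I$. Thus $\Delta=-\kappa_1$, and (a) gives

$$\sum_{j=1}^3\pi^\xi(r_j)-1=\sum_{j\in I\setminus\{1\}}G_{\kappa_j}(u_j)-G_{\kappa_1}(1-u_1). \tag{16}$$

There are three cases.

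- *All other $\delta_j$ are positive.* Then the other $\kappa_j$ exceed $\kappa_1$, and $1-u_1<1/2$. So (16) is non-negative by (c), with $v=0$ if $|I|=2$.
- *Another $\delta_j$ is zero and $|I|=2$.* Then $\kappa_j=\kappa_1$, and (16) is zero.
- *Another $\delta_j$ is zero and $|I|=3$.* Say $\delta_2=0$, so that $\kappa_1=\kappa_2\le\kappa_3$. Let $u_3\to0$ in (15) and use symmetry. This gives an additive edge in which $J$ is the interval of $r_2$, and $a$ is an endpoint of the interval of $r_3$, approached from inside. Its bracket contains $\sigma$, so $\kappa_2\le0\le\kappa_3$. Hence $G_{\kappa_3}(u_3)\ge0$ and $G_{\kappa_1}(u_2)\ge G_{\kappa_1}(u_2+u_3)$. Again (16) is non-negative.

This proves (14), so $\pi^\xi$ is minimal.

On each grid interval, $\pi^\xi(r)-\sigma r$ is a fixed rational constant plus $G_\kappa^\xi(u)$. The latter is monotone and takes at most $\lambda|\kappa|+1$ values. Hence $\pi^\xi$ is affine on each set of a partition of $[0,1)$ into convex sets whose number is bounded independently of $\xi$. By (3), there is also a positive integer $\lambda'$, independent of $\xi$ and of the rational set $R\subset[0,1)$, such that $\lambda'(\pi^\xi s-1)$ is integral.

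Lemma 1 now gives a single $t$ such that $\pi^\xi s\ge1$ holds on $P(R)^{(t)}$ for all $\xi$ and $R$. Integrating over $\xi$ shows that $\pi s\ge1$ holds there too. □

### 3.4. Extreme functions

**Lemma 7.** *Let $k\ge1$. If $\pi$ is extreme and $\rho_\pi$ is bounded, then $\pi$ has one slope.*

**Proof.** Let $t$ be the largest rank of a cut generated by $\pi$ from rational columns. Then $t\ge1$, so there are a rational set $R_0$ and a point $z\in P(R_0)^{(t-1)}$ with $\pi z=1-\gamma$, where $\gamma>0$.

Suppose that $\pi$ does not have one slope. Let $v$ lie in a full-dimensional cell, and let $\sigma$ be the gradient there. Some cell contains a point $u$ and is parallel to a direction $d$ along which $\pi(r)-\sigma\cdot r$ is not constant. For the solution

$$y=e_{u+\tau d}+e_{v-\tau d}+e_{f-u-v},$$

the slack $\pi y-1$ is a non-constant affine function of $\tau$ near zero. Hence there are two solutions $y^1,y^2$, with real columns, whose slacks are positive and have an irrational ratio.

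Let $V_0$ consist of $R_0$ and the columns of $y^1$ and $y^2$. There is an $\varepsilon>0$ such that every function $\psi$ with $|\psi-\pi|<\varepsilon$ on $V_0$ has the following two properties:

- $\psi z\le1-\gamma/2$;
- there is no $\beta\in(0,2/\gamma]$ for which both $\beta(\psi y^1-1)$ and $\beta(\psi y^2-1)$ are integers.

For the second property, note that these would be bounded positive integers with a ratio arbitrarily close to a fixed irrational number.

Fix a finite set $V\supseteq V_0$ with $V=f-V$. Let $\mathcal K$ be the compact convex set of all $\psi\in[0,1]^V$ such that $\psi y\ge1$ for every solution with columns in $V$. Let $\mathcal K^*$ be the compact subset consisting of those $\psi$ that differ from $\pi$ by at least $\varepsilon$ somewhere on $V_0$. We claim that

$$\pi|_V\in\operatorname{conv}\mathcal K^*. \tag{17}$$

Take a basis, containing 1, of the rational span of 1 and the coordinates of the points of $V$. Replacing the other basis elements by nearby rationals defines a $\mathbb Q$-linear map $\omega$ into $\mathbb Q$, which we apply coordinatewise. This map preserves every rational linear equation. So, for a sufficiently good approximation, $\omega(r)$ lies in the same translated cell as $r$. Consequently $\pi(\omega(r))\to\pi(r)$ for $r\in V$ as the approximation improves.

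Consider (1) with variables $s_r$ and columns $\omega(r)$, for $r\in V$. Every solution for $V$ remains a solution. By (B), the point $z$, padded with zeros, lies in the $(t-1)$-st closure. By (A), the function $\sum_r\pi(\omega(r))s_r-1$ is a positive combination of non-zero integral functions $S$ that exceed $-1$ on that closure.

Eliminate $x$ and write such a function as $S=\sum_rb_rs_r-\beta$. It is non-negative at solutions. Since the columns are rational, any variable of a solution can be increased by arbitrarily large multiples of their denominator, so $b_r\ge0$. The whole combination vanishes at each solution $e_r+e_{f-r}$, by symmetry. Hence so does $S$, which means that $b_r+b_{f-r}=\beta$ for all $r\in V$. It follows that $\beta>0$ and $\psi=b/\beta\in\mathcal K$.

If $\psi\notin\mathcal K^*$, then $-1<S(z)\le-\beta\gamma/2$, so $\beta<2/\gamma$. But $S(y^1)$ and $S(y^2)$ are integers, contrary to the choice of $\varepsilon$. Thus $\psi\in\mathcal K^*$. Comparing constant terms shows that $\pi\circ\omega$ is a convex combination of these vectors $\psi$. Passing to the limit proves (17).

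The set $\mathcal K^*$ is a union of $2|V_0|$ convex sets, one for each point of $V_0$ and each sign of the deviation. In the convex combination (17), one of them carries weight at least $\theta=1/(2|V_0|)$. Therefore

$$\pi|_V=\theta\psi+(1-\theta)\psi'\qquad\text{for some }\psi\in\mathcal K^*,\ \psi'\in\mathcal K.$$

For each $V$, consider the pairs of functions $\mathbb R^k\to[0,1]$ whose restrictions to $V$ satisfy these conditions. They form a non-empty closed set in the product topology, and this set shrinks as $V$ grows. By Tychonoff's theorem, one pair works for every $V$. Both functions of this pair are valid, and the first differs from $\pi$. This contradicts extremality. □

**Proof of Theorem 2.** Combine Lemmas 2, 3 and 7. □

**Proof of Theorem 1.** For $k=1$, a kink requires directions of both signs in $C$. Then $\pi$ is continuous at $0$, and hence everywhere, since

$$|\pi(r+h)-\pi(r)|\le\max\{\pi(h),\pi(-h)\}.$$

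Conversely, let $\pi$ be continuous. Then $\pi_0(1)>0$, because otherwise subadditivity and periodicity would make $\pi$ identically zero. So $d_1=1$ and $d_2=-1$ exhibit a kink. Moreover, the two pieces adjacent to the origin give the disjoint brackets $\{\pi_0(1)\}$ and $\{-\pi_0(-1)\}$.

The three cases are therefore exclusive and exhaustive. The first follows from Lemmas 2(a) and 3, the second from Lemmas 2(c) and 4, and the third from Lemma 6. □

## 4. Consequences and examples

In this section $k=1$, and $\pi$ is a rational piecewise linear minimal function.

The proof of Lemma 6 uses only edges in which $a$ is a grid point and $J$ is a grid interval. The case of Theorem 1 that applies can therefore be found with $O(q^2)$ arithmetic operations. For extreme functions, Theorems 1 and 2 allow it to be read from the graph.

**Corollary 1.** *Let $\pi$ be extreme. Then $\rho_\pi(N)$ is $\Theta(1)$ if $\pi$ has one slope, $\Theta(N)$ if $\pi$ is continuous, and $\Theta(\log N)$ otherwise.*

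Next we connect bounded rank with the small integer coefficients noted in [17].

**Corollary 2.** *The function $\rho_\pi$ is bounded if and only if there is a constant $\Gamma$ with the following property. For every rational $R\subset[0,1)$, the cut $\pi s\ge1$ is implied on $P(R)$ by valid inequalities in $(x,s)$ whose coefficients are integers of absolute value at most $\Gamma$.*

**Proof.** If $\rho_\pi$ is bounded, use the inequalities $\lambda'(\pi^\xi s-1)\ge0$ of Lemma 6, written as in (3).

Conversely, suppose that $\Gamma$ exists and $\rho_\pi$ is unbounded. Then there are two disjoint brackets, and we may use the rows constructed in Lemma 4. Their columns lie in a fixed bounded interval, so undoing reduction modulo 1 keeps all coefficients $O(\Gamma)$. By Farkas' lemma, $S_\pi$ is a non-negative combination of integral functions $S$ that are non-negative at solutions and have $D(S)$ bounded independently of $n$. By (9), there is a constant $c'$ such that all of them satisfy $\Phi_n(S)\ge(n-c')D(S)$ for $n\ge c'$. Then so does $S_\pi$, which contradicts (8) for large $n$. □

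The classification also describes how quickly the closures approach the cut.

**Corollary 3.** *Let $\gamma_\pi(t)$ be the supremum of $1-\pi s$ over all rational $R$ and all $s\in P(R)^{(t)}$. In the three cases of Theorem 1, respectively, $\gamma_\pi(t)$ is bounded away from zero, is $2^{-\Theta(t)}$, and is eventually zero.*

**Proof.** In the first case, take the point $z^{M-t}$ of Lemma 3 and let $M\to\infty$. In the second case, the upper bound is (4). For the lower bound, Lemma 4 gives a row with denominator $N=2^{O(t)}$ whose cut has rank greater than $t+1$. The integral function $q_0N(\pi s-1)$ must then be at most $-1$ somewhere on $P^{(t)}$. The third case is immediate. □

**Example.** For rational $f\in(0,1)$, consider the following function from [11]:

$$\pi(r)=\begin{cases}r/f,&0\le r\le f,\\ r/(1+f),&f<r<1.\end{cases} \tag{18}$$

It is symmetric, and $\pi(r)\ge r/(1+f)$ on $[0,1)$. To check subadditivity, let $u,v\in[0,1)$ and let $w$ be the fractional part of $u+v$. If $w>f$, the preceding bound suffices. If $u+v=w\le f$, equality holds. If $u+v=1+w$ with $w\le f$, then $\pi(u)+\pi(v)\ge(1+w)/(1+f)\ge w/f$. Thus $\pi$ is minimal.

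If $f<1/2$, the edges $(0,+1,(0,f))$ and $(f,+1,(f,1-f))$ have the disjoint brackets $\{1/f\}$ and $\{1/(1+f)\}$. Since $\pi$ is discontinuous, its rank is $\Theta(\log N)$.

If $f\ge1/2$, a bracket that misses $1/f$ would have both slopes equal to $1/(1+f)$. We could then take $a\in[f,1]$ and $J\subseteq(f,1)$, so that $a+v>1$. The left side of (2) would be $(a+v)/(1+f)$ and the right side $(a+v-1)/(1+f)$, which is impossible. Hence the rank is bounded, although there are two slopes. This shows that extremality cannot be dropped from Corollary 1.

Table 1 lists the outcome for some known functions.

**Table 1.** Worst-case rank, for fixed rational parameters

| Function | Continuous | Slopes | $\rho_\pi(N)$ |
|---|---|---|---|
| Strong fractional, $f\ge1/2$ | no | 1 | at most 2, by [17] |
| Function (18), $f\ge1/2$ | no | 2 | $\Theta(1)$ |
| Function (18), $f<1/2$ | no | 2 | $\Theta(\log N)$ |
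| Richard–Li–Miller function, extreme by [16, Theorem 2.1] | no | 2 | $\Theta(\log N)$ |
| Gomory mixed-integer [13] | yes | 2 | $\Theta(N)$ |
| Two-step and $n$-step MIR [8,15] | yes | 2 | $\Theta(N)$ |

We close with two remarks on scope. First, rank has been measured from the rows that generate the cut. By (B), the upper bounds also hold for any pure integer program with integer data from which those rows are taken. Other constraints of such a program may reduce the rank.

Second, for $k\ge2$ our results leave two questions open. One is which non-extreme functions have bounded rank. The other is whether the rank can be unbounded and yet grow more slowly than $\log N$.

## References

[1] A. Basu, G. Cornuéjols, F. Margot, Intersection cuts with infinite split rank, Math. Oper. Res. 37 (2012) 21–40.

[2] A. Basu, R. Hildebrand, M. Köppe, Light on the infinite group relaxation, arXiv:1410.8584.

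[3] Y. Benchetrit, S. Fiorini, T. Huynh, S. Weltge, Characterizing polytopes in the 0/1-cube with bounded Chvátal–Gomory rank, arXiv:1611.06593.

[4] V. Chvátal, Edmonds polytopes and a hierarchy of combinatorial problems, Discrete Math. 4 (1973) 305–337.

[5] V. Chvátal, W. Cook, M. Hartmann, On cutting-plane proofs in combinatorial optimization, Linear Algebra Appl. 114/115 (1989) 455–499.

[6] M. Conforti, A. Del Pia, M. Di Summa, Y. Faenza, R. Grappe, Reverse Chvátal–Gomory rank, SIAM J. Discrete Math. 29 (2015) 166–181.

[7] W. Cook, C.R. Coullard, Gy. Turán, On the complexity of cutting-plane proofs, Discrete Appl. Math. 18 (1987) 25–38.

[8] S. Dash, O. Günlük, Valid inequalities based on simple mixed-integer sets, Math. Programming 105 (2006) 29–53.

[9] A. Del Pia, A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube, arXiv:2609.32210.

[10] S.S. Dey, Q. Louveaux, Split rank of triangle and quadrilateral inequalities, Math. Oper. Res. 36 (2011) 432–461.

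[11] S.S. Dey, J.-P.P. Richard, Y. Li, L.A. Miller, On the extreme inequalities of infinite group problems, Math. Programming 121 (2010) 145–170.

[12] F. Eisenbrand, A.S. Schulz, Bounds on the Chvátal rank of polytopes in the 0/1-cube, Combinatorica 23 (2003) 245–261.

[13] R.E. Gomory, An algorithm for the mixed integer problem, Report RM-2597, RAND Corporation, 1960.

[14] R.E. Gomory, E.L. Johnson, Some continuous functions related to corner polyhedra I, II, Math. Programming 3 (1972) 23–85, 359–389.

[15] K. Kianfar, Y. Fathi, Generalized mixed integer rounding inequalities: facets for infinite group polyhedra, Math. Programming 120 (2009) 313–346.

[16] M. Köppe, Y. Zhou, An electronic compendium of extreme functions for the Gomory–Johnson infinite group problem, arXiv:1411.5121.

[17] A.N. Letchford, A. Lodi, Strengthening Chvátal–Gomory cuts and Gomory fractional cuts, Oper. Res. Lett. 30 (2002) 74–82.

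[18] T. Rothvoß, L. Sanità, 0/1 polytopes with quadratic Chvátal rank, in: Integer Programming and Combinatorial Optimization (IPCO 2013), Springer, 2013, pp. 349–361.

[19] A. Schrijver, On cutting planes, Ann. Discrete Math. 9 (1980) 291–296.
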